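\documentclass{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sq}{sq}

\title{\LARGE \bf Steady state constraints of injective reaction networks are exactly as hard as P-matrix linear complementarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mass action models of biochemical networks are often fitted to steady state data. The steady state constraint can be handled by simulation, which may be slow if the rate constants differ widely, or by Newton's method, which may fail. This article determines the complexity of the constraint for injective networks, the standard class with a structurally unique steady state. We prove that computing the steady state is polynomial-time equivalent to the P-matrix linear complementarity problem. So is optimisation under this constraint if the objective is convex along the steady state manifold. The equivalence persists for bimolecular networks with a globally attracting, exponentially stable steady state, and for estimating one parameter from one measurement. Hence stability does not make the problem easier in the worst case. A polynomial-time solver would also solve simple stochastic games, yet the problem is not NP-hard unless NP equals coNP. Two examples show that following the manifold can take exponentially many steps, and that fitting two data points is NP-hard without convexity.
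\end{abstract}

\section{Introduction}

The rate constants of biochemical models are rarely known and have to be inferred from data, which are frequently recorded in steady state. Every evaluation of the objective function then involves a nonlinear system of equations. Solving it is a common source of slow or failed computations~\cite{Lakrisenko}.

We consider mass action networks with $n$ species and $n_r$ reactions,
\begin{equation}
\frac{dx}{dt} = f(k,x) = N v(k,x), \qquad v_\rho(k,x) = k_\rho x^{y_\rho}, \qquad x(0)=x^0 .
\label{eq:model}
\end{equation}
Here $N\in\mathbb Z^{n\times n_r}$ is the stoichiometric matrix, the columns $y_\rho$ of $Y\in\mathbb N_0^{n\times n_r}$ list the reactants, and $k>0$. Some of the rate constants are unknown and form the parameter vector $\theta$. They are estimated from
\begin{equation}
\min_{\theta\in\Theta,\;x_s>0} J(\theta,x_s) \qquad \text{s.t.}\quad f(k,x_s)=0,\quad x_s-x^0\in\operatorname{im}N .
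\label{eq:opt}
\end{equation}
If the steady state $x_s(\theta)$ is unique, we call $F(\theta)=J(\theta,x_s(\theta))$ the reduced objective.

Several approaches to~\eqref{eq:opt} are in use. Newton's method for the constraint is fast, but in the benchmark~\cite{Lakrisenko} it failed for every sampled parameter vector of the largest model. Simulation of~\eqref{eq:model} was slower and more reliable. Fiedler, Theis and Hasenauer~\cite{FTH} (see also~\cite{Fiedler16}) proposed to integrate
\begin{equation}
\frac{d\theta}{dr}=-\frac{dJ}{d\theta}^{T},\qquad \frac{dx_s}{dr}=\hat S\,\frac{d\theta}{dr}+\lambda f,\qquad \hat S=-(\nabla_xf)^+\nabla_\theta f .
\label{eq:flow}
\end{equation}
The sensitivity $\hat S$ moves the state along the steady state manifold, and the term $\lambda f$ uses the stability of the model to pull it back. They gave a local convergence theorem for an exponentially stable steady state and a convex reduced objective. Picallo, Bolognani and D\"orfler~\cite{Picallo} showed that such couplings are locally stable without time-scale separation.

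These results leave open whether uniqueness and stability permit a method that is both reliable and fast. By fast we mean polynomial time: polynomial in the size of the network, in the number of correct digits, and in the number of orders of magnitude spanned by the rate constants. First-order networks reduce to linear algebra, and complex balanced networks to convex minimisation~\cite{HornJackson}. For general networks the search for a steady state is NP-hard~\cite{Reis}. The main structural criterion for uniqueness beyond complex balancing is injectivity, introduced by Craciun and Feinberg~\cite{CraciunFeinberg} and extended to conservation laws in~\cite{FeliuWiuf}. To our knowledge, the complexity of computing steady states of injective networks has not been determined.

We show that it is that of a classical problem in optimisation. A \emph{P-matrix} is a square matrix with positive principal minors. For such a matrix $M$ and any vector $q$, the linear complementarity problem
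\begin{equation}
w=Mz+q,\qquad z\ge0,\quad w\ge 0,\quad z^Tw=0
\label{eq:lcp}
\end{equation}
has exactly one solution~\cite{CPS}. Whether it can be found in polynomial time is a long-standing question. Simple stochastic games, and hence mean payoff and parity games, reduce to it~\cite{GaertnerRuest,FGMS}. P-matrices are known to provide tests for injectivity~\cite{Banaji}. Theorem~\ref{thm:main} states that the two \emph{computational} problems are equivalent. One reduction turns the nonlinear constraint of any injective network into a single problem~\eqref{eq:lcp} of polynomial size. The other turns any problem~\eqref{eq:lcp} with a P-matrix into a globally stable bimolecular injective network.

\section{Geometry of the steady state manifold}

Let $\tilde N$ consist of a maximal set of linearly independent rows of $N$. Let the rows of the integer matrix $\Psi$ be a basis of the left kernel of $N$, computed by Gaussian elimination. In the coordinates $\xi=\log x$, the constraint in~\eqref{eq:opt} reads
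\begin{equation}
g(\xi):=C\diag(\hat k)\exp(E^T\xi)-c=0,\qquad
C=\begin{pmatrix}\tilde N&0\\0&\Psi\end{pmatrix},\quad E=(Y\;\;I),\quad \hat k=\binom{k}{\mathbf 1},\quad c=\binom{0}{\Psi x^0}.
\label{eq:g}
\end{equation}
Scalar functions are applied componentwise. The network is \emph{injective} if
\begin{equation}
\det(CVE^T)\neq0\quad\text{for every positive diagonal matrix } V .
\label{eq:inj}
\end{equation}
This is the Jacobian criterion of~\cite{CraciunFeinberg,FeliuWiuf}. It says that $\nabla_xf$ is invertible on $\operatorname{im}N$ for all $k>0$ and $x>0$. By the mean value theorem, $g(\xi)-g(\xi')=CVE^T(\xi-\xi')$ for some such $V$, so $g$ has at most one zero.

A network is \emph{fully open} if every species has an inflow $\emptyset\to X$ and an outflow $X\to\emptyset$. In this case~\eqref{eq:inj} means $\det\nabla_xf\ne0$ for all $k>0$ and $x>0$. A network is \emph{bimolecular} if no reaction has more than two molecules on either side.

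Throughout, $K$ denotes a bound of the form $2^{\mathrm{poly}}$, where poly is a fixed polynomial in the length of the input. Its value may change from line to line. Injectivity limits how ill-conditioned the manifold can be.

\begin{lemma}\label{lem:cond}
For an injective network, the determinant in~\eqref{eq:inj} has constant sign. If the diagonal entries of $V$ and $V^{-1}$ are at most $2^{\mathrm{poly}}$, then $\Vert(CVE^T)^{-1}\Vert\le K$.
\end{lemma}

\begin{proof}
The sign is constant by continuity. By the Cauchy--Binet formula, the determinant is a polynomial in the entries of $V$ with integer coefficients, and each monomial is a product of $n$ distinct entries. If the variables of one monomial tend to infinity at the same speed and the others are fixed, that monomial dominates. Hence all non-zero coefficients have the same sign, and $|\det(CVE^T)|\ge(\min_iV_{ii})^n$. Cramer's rule gives the bound.
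\end{proof}

The manifold also has a scaling symmetry. For $\Lambda=\diag(\lambda_1,\dots,\lambda_n)>0$ put $k^\Lambda_\rho=k_\rho\prod_i\lambda_i^{Y_{i\rho}}$. Then
\begin{equation}
f(k^\Lambda,\tilde x)=f(k,\Lambda\tilde x).
\label{eq:scale}
\end{equation}
Thus $\tilde x$ solves~\eqref{eq:model} with rate constants $k^\Lambda$ exactly if $x=\Lambda\tilde x$ solves $dx/dt=\Lambda f(k,x)$. The time scale of each species can be changed at will without leaving the class of mass action systems.

\section{Optimisation with steady state constraints}

In this section, we state the computational problems and prove their equivalence.

\subsection{Problem formulation and main result.}

An instance consists of a network, the known rate constants, a vector $x^0$, a box $\Theta\subset(0,\infty)^{n_\theta}$, a polynomial $J$ and a positive integer $L$. All numbers are rational. The stoichiometric coefficients, the degree of $J$ and $L$ are written in unary, all other numbers in binary. An algorithm may rely on the following three conditions and does not have to verify them.

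\begin{assumption}\label{ass:inj}
The network is injective.
\end{assumption}
Conservation laws and reactions of any order are allowed.

\begin{assumption}\label{ass:range}
For every $\theta\in\Theta$ the constraint has a solution with $2^{-L}\le x_{s,i}(\theta)\le2^L$ for all $i$.
\end{assumption}
Hence the concentrations can be written down with polynomially many digits.

\begin{assumption}\label{ass:convex}
The reduced objective $F$ is convex on $\Theta$.
\end{assumption}
This is the global counterpart of the convexity hypothesis in~\cite{FTH}. We compare three problems:
\begin{itemize}
\item[(P)] Given a rational P-matrix $M$ and a rational vector $q$, solve~\eqref{eq:lcp}.
\item[(S)] Given all rate constants, and under Assumptions~\ref{ass:inj} and~\ref{ass:range}, compute each component of $x_s$ with error at most $2^{-L}$.
\item[(O)] Under Assumptions~\ref{ass:inj}--\ref{ass:convex}, find $\theta\in\Theta$ with $F(\theta)\le\min_\Theta F+2^{-L}$.
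\end{itemize}

\begin{theorem}\label{thm:main}
The problems (P), (S) and (O) are equivalent under polynomial-time Turing reductions. This remains true under the following restrictions:
\begin{itemize}
\item[(i)] In (S) and (O), the network is fully open and bimolecular. For the given rate constants and every $\theta\in\Theta$, the steady state is locally exponentially stable and attracts every non-negative solution.
\item[(ii)] In (O), there is one unknown parameter, $J$ is the squared residual of one measured concentration, and $F(\theta)=(\theta-\theta^*)^2$.
\end{itemize}
\end{theorem}

Section~\ref{sec:member} reduces (S) to (P). Sections~\ref{sec:hard} and~\ref{sec:stab} provide the converse. The proof is completed in Section~\ref{sec:proof}.

\subsection{From the steady state constraint to complementarity.}\label{sec:member}

We replace the exponential in~\eqref{eq:g} by a piecewise affine function. The required accuracy calls for exponentially many pieces, so the function is encoded by nested absolute values. The folding construction for the square is that of Yarotsky~\cite{Yarotsky}; a related one appears in~\cite{BTN}. The passage from absolute values to complementarity follows Griewank et al.~\cite{Griewank}. What yields a P-matrix is that the slope stays positive for \emph{every} sign pattern, including those that no argument attains.

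\begin{proposition}\label{prop:member}
Problem (S) reduces in polynomial time to a single instance of (P).
\end{proposition}

\begin{proof}
Let $\xi^*=\log x_s$. Choose an integer $R$, polynomial in the input length, such that $\Vert E^T\xi\Vert_\infty\le R$ whenever $\Vert\xi\Vert_\infty\le L+1$.

\emph{(i) Approximation of the exponential.} For an integer $p\ge1$ and $s\in\mathbb R$ define
\[
a_0=s,\qquad a_j=|a_{j-1}-2^{-j}|,\qquad \sq(s)=4^{-p}+\sum_{j=1}^p\left(2^{1-j}a_{j-1}-4^{-j}\right).
\]
Suppose each absolute value is replaced by multiplication with an arbitrary sign. Then $\sq$ becomes affine with slope $1\pm2^{-1}\pm\dots\pm2^{1-p}>0$. In particular, $\sq$ itself is increasing.

For $s\in[0,1]$ we have $0\le a_j\le2^{-j}$. Since $a_{j-1}^2-a_j^2=2^{1-j}a_{j-1}-4^{-j}$, the sum telescopes and $\sq(s)=s^2+4^{-p}-a_p^2$. Hence $|\sq(s)-s^2|\le4^{-p}$. Moreover $\sq(0)=0$ and $\sq(1)=1$, so $\sq$ maps $[0,1]$ to itself. By induction, its $p$-fold iterate differs from $s^{2^p}$ by at most $2^p4^{-p}$ on $[0,1]$.

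Let $2^p\ge2R$, let $\gamma>0$ be a rational number with $|\gamma-e^R|\le2^{-p}$, and put
\[
\varphi(s)=\gamma\,\sq^{\circ p}\!\left(1+2^{-p}(s-R)\right).
\]
The elementary inequality $|(1-a/h)^h-e^{-a}|\le1/h$, valid for integers $h\geq 1$ and $0\le a\le h$, gives
\[
|\varphi(s)-e^s|\le\delta:=3e^R2^{-p}\qquad\text{for }|s|\le R .
\]
If the absolute values in $\varphi$ are replaced by arbitrary signs, the resulting slope is a product of positive numbers.

\emph{(ii) The approximate constraint has a zero near $\xi^*$.} Let $\tilde g(\xi)=C\diag(\hat k)\varphi(E^T\xi)-c$. By Lemma~\ref{lem:cond} there is a bound $K\ge1$, independent of $p$, such that $\Vert\nabla g(\xi^*)^{-1}\Vert\le K$, and such that $\Vert\nabla^2g\Vert\le K$ and $\Vert\tilde g-g\Vert\le K\delta$ on the unit ball around $\xi^*$. Put $\varrho=\min\{K^{-2},2^{-2L-2}\}$. Choose $p$ of polynomial size with $\delta\le\varrho/(2K^2)$. For $\Vert\xi-\xi^*\Vert\le\varrho$,
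\[
\Vert\xi-\nabla g(\xi^*)^{-1}\tilde g(\xi)-\xi^*\Vert\le \tfrac12K^2\varrho^2+K^2\delta\le\varrho .
\]
By Brouwer's theorem, $\tilde g$ has a zero $\tilde\xi$ in this ball.

\emph{(iii) The approximate constraint is an instance of (P).} Collect the arguments of all absolute values in $\tilde g$ in a vector $t$, in the order of evaluation. It has at most $(n_r+n)p^2$ components, and
\[
t=a+A_1\xi+A_2|t|,\qquad \tilde g(\xi)=b+A_3\xi+A_4|t| .
\]
Here $A_2$ is strictly lower triangular, and all coefficients are computable in polynomial time. For a diagonal matrix $\Sigma$ with entries $\pm1$ let
\[
\Gamma_\Sigma=\begin{pmatrix}I-A_2\Sigma&-A_1\\ A_4\Sigma&A_3\end{pmatrix}.
\]
The upper left block has determinant one. Its Schur complement $A_3+A_4\Sigma(I-A_2\Sigma)^{-1}A_1$ is the Jacobian of the affine map obtained from $\tilde g$ by replacing $|t|$ with $\Sigma t$. By (i), this Jacobian equals $CV_\Sigma E^T$ for a positive diagonal matrix $V_\Sigma$. By Lemma~\ref{lem:cond}, all determinants $\det\Gamma_\Sigma$ are non-zero and have the same sign.

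Write $t=w-z$ and $|t|=w+z$ with $w,z\ge0$ and $z^Tw=0$. The definition of $t$ and the equation $\tilde g(\xi)=0$ become
\begin{equation}
\Gamma_I\binom w\xi=\binom a{-b}+\binom{I+A_2}{-A_4}z .
\label{eq:abs}
\end{equation}
Multiply by $\Gamma_I^{-1}$. The upper block then has the form $w=q+Mz$, and the lower block expresses $\xi$ by $z$. So the zeros of $\tilde g$ correspond bijectively to the solutions of~\eqref{eq:lcp}.

The matrix multiplying $z$ in~\eqref{eq:abs} is the first block column of $\Gamma_{-I}$. Let $\Sigma$ have the entry $-1$ exactly on an index set $\mathcal I$. The columns of $\Gamma_I^{-1}\Gamma_\Sigma$ outside $\mathcal I$ are those of the identity, and its principal submatrix on $\mathcal I$ is $M_{\mathcal{II}}$. Therefore
\[
\det M_{\mathcal{II}}=\det\Gamma_\Sigma/\det\Gamma_I>0 ,
\]
and $M$ is a P-matrix. The unique solution of~\eqref{eq:lcp} yields the unique zero of $\tilde g$, which is $\tilde\xi$. Each component of $\exp\tilde\xi$ is within $2^{L+1}\varrho\le2^{-L-1}$ of the corresponding component of $x_s$. Rounding completes the reduction.
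\end{proof}

\subsection{From complementarity to a reaction network.}\label{sec:hard}

Complementarity can be enforced by a fast reaction $Z_i+W_i\to\emptyset$, the sequestration motif of~\cite{Briat}. The difficulty is the matrix $M$. Its minors may be positive only through cancellation, whereas injectivity has to hold for all rate constants. An outflow of an intermediate species can weaken part of a column of $M$ and destroy the cancellation. We arrange that any such loss comes with a large diagonal term.

In the remainder of this section, $M$ is an integer $m\times m$ P-matrix with columns $M_j$. The entries of $M$ and $q$ are at most $\mu\in\mathbb N$ in modulus. By Cramer's rule, the solution $z^*$ of~\eqref{eq:lcp} satisfies $z_j^*\le D:=(m\mu)^m$. For integer $q$, its components are fractions with denominators at most $D$.

\begin{lemma}\label{lem:col}
Let $T>(4m\mu)^m$. Suppose that, for every $j$, the $j$th column of $A$ is a convex combination of $M_j$ and a vector $Te_j+b_j$ with $\Vert b_j\Vert_\infty\le2\mu$. Then $A$ is a P-matrix.
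\end{lemma}

\begin{proof}
By multilinearity we may assume that each column is $M_j$ or $Te_j+b_j$. A principal minor with $d$ columns of the second kind is a polynomial of degree $d$ in $T$. Its leading coefficient is a principal minor of $M$, possibly the empty one, and so is at least one. The moduli of the other coefficients sum to at most $2^mm!(2\mu)^m<T$. The minor is thus positive.
\end{proof}

\begin{lemma}\label{lem:nonneg}
Problem (P) reduces in polynomial time to its restriction to integer data with $M\ge0$.
\end{lemma}

\begin{proof}
Clear denominators. With an integer $T$ as in Lemma~\ref{lem:col} and $B=\mu\mathbf 1\mathbf 1^T+TI$, put
\[
\hat M=\begin{pmatrix}M+B&B\\ I&I\end{pmatrix}\ge0,\qquad \hat q=\binom{q-DB\mathbf 1}{-D\mathbf 1}.
\]
Take a principal submatrix of $\hat M$ and eliminate its part of the lower right identity block. What remains is a principal submatrix of a matrix whose $j$th column is $M_j$ or $M_j+\mu\mathbf 1+Te_j$. By Lemma~\ref{lem:col}, $\hat M$ is a P-matrix. Substitution shows that $(z^*,D\mathbf 1-z^*)$ is the solution for $(\hat M,\hat q)$.
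\end{proof}

From now on let $M\ge0$, and let $T=2^\tau$ be the least power of two above $(4m\mu)^m$. The network has species $Z_j$ and $W_j$ for $j=1,\dots,m$, with reactions $Z_j+W_j\to\emptyset$. For every $j$ it also has a cycle of species
\[
Z_j=X_{j,0},\;X_{j,1},\;\dots,\;X_{j,\ell_j-1},\;X_{j,\ell_j}=Z_j .
\]
The cycle has the following consecutive reactions, where $X$ is the current and $X'$ the next species:
\begin{itemize}
\item[(a)] There are $\tau$ dimerisations $2X\to X'$.
\item[(b)] Then, for $h=0,\dots,\tau-1$, there is one reaction $X\to X'+W_i$ for each $i$ such that $2^h$ occurs in the binary expansion of $M_{ij}$, followed by one splitting $X\to2X'$.
\end{itemize}
Finally, every species receives an inflow and an outflow. The network is fully open, bimolecular and of polynomial size.

Regard $X_{j,l}$ as a complex of $\omega_{jl}$ monomers $Z_j$. This number rises from $1$ to $T$ in (a), and equals $T/2^h$ in round $h$ of (b). Let $x_{jl}$ and $w_i$ be the concentrations of $X_{j,l}$ and $W_i$. Let $u_{jl}$ be the flux of monomers through the cycle reaction that consumes $X_{j,l}$. It is a positive multiple of $x_{jl}^{\alpha_{jl}}$, where $\alpha_{jl}\in\{1,2\}$ is the order of that reaction. The reaction produces the species $W_1,\dots,W_m$ at the rates $p_{jl}u_{jl}$, where the vector $p_{jl}$ is $e_i/\omega_{jl}$ or zero. By construction,
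\begin{equation}
\sum_{l=0}^{\ell_j-1}p_{jl}=M_j/T .
\label{eq:sum}
\end{equation}
Let $\Omega$ be the diagonal matrix with entries $\omega_{jl}$ for $X_{j,l}$ and $1$ for $W_i$.

\begin{proposition}\label{prop:inj}
For all positive rate constants and concentrations, $\det(-\Omega\nabla_xf)>0$. In particular, the network is injective.
\end{proposition}

\begin{proof}
Let $d_{jl}>0$ and $d_i'>0$ be the diagonal contributions of the outflows of $X_{j,l}$ and $W_i$. Let $\kappa_i$ be the rate constant of $Z_i+W_i\to\emptyset$, and put $u_{jl}'=du_{jl}/dx_{jl}>0$. We apply $-\Omega\nabla_xf$ to an increment $(\Delta x,\Delta w)$ and take two Schur complements.

For $l\ge1$, the row of $X_{j,l}$ is $(d_{jl}+u_{jl}')\Delta x_{jl}-u_{j,l-1}'\Delta x_{j,l-1}$. The block of these species is triangular with positive diagonal. Its elimination amounts to the substitution
\[
u_{jl}'\Delta x_{jl}=\pi_{jl}\,u_{j0}'\Delta x_{j0},\qquad \pi_{jl}=\prod_{h=1}^l\frac{u_{jh}'}{d_{jh}+u_{jh}'} .
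\]
The numbers $\pi_{jl}$ decrease from $\pi_{j0}=1$ to $\pi_j:=\pi_{j,\ell_j-1}\in(0,1)$. Put $P_j=\sum_l\pi_{jl}p_{jl}$. The remaining rows are
\begin{align*}
Z_i:&\quad \big(d_{i0}+(1-\pi_i)u_{i0}'+\kappa_iw_i\big)\Delta x_{i0}+\kappa_ix_{i0}\Delta w_i,\\
W_i:&\quad \kappa_iw_i\Delta x_{i0}-\sum_j(P_j)_i\,u_{j0}'\Delta x_{j0}+(d_i'+\kappa_ix_{i0})\Delta w_i .
\end{align*}
Next eliminate the positive diagonal block of the species $W_i$. With $\eta_i=\kappa_ix_{i0}/(d_i'+\kappa_ix_{i0})\in(0,1)$, the row of $Z_i$ becomes
\[
\big(d_{i0}+(1-\pi_i)u_{i0}'+(1-\eta_i)\kappa_iw_i\big)\Delta x_{i0}+\eta_i\sum_j(P_j)_i\,u_{j0}'\Delta x_{j0}.
\]
Divide this row by $\eta_i$. Since $1/\eta_i>1$, the resulting matrix is a positive diagonal matrix plus $A\diag(u_{j0}'/T)$, where $A$ has the columns
\[
A_j=(1-\pi_j)Te_j+TP_j=\pi_jM_j+(1-\pi_j)(Te_j+b_j),\qquad b_j=T\sum_l\frac{\pi_{jl}-\pi_j}{1-\pi_j}\,p_{jl}.
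\]
We used~\eqref{eq:sum}, which also gives $0\le b_j\le M_j$. By Lemma~\ref{lem:col}, $A$ is a P-matrix. This property is preserved by positive column scaling and by adding a positive diagonal matrix. Hence the determinant is positive.
\end{proof}

We now fix the rate constants. Let $\ell=\max_j\ell_j$, $0<\varepsilon\le1/\ell$, $\beta=\mu+1$ and $\kappa=(\beta+1)/\varepsilon^2$. Choose $k$ such that $u_{jl}=x_{jl}^{\alpha_{jl}}$ and such that the components of $\Omega f$ are
\begin{equation}
\begin{aligned}
X_{j,l}:&\quad \varepsilon(1-x_{jl})+u_{j,l-1}-u_{jl}\qquad(1\le l<\ell_j),\\
Z_j:&\quad \beta-\varepsilon x_{j0}+u_{j,\ell_j-1}-u_{j0}-\kappa x_{j0}w_j,\\
W_i:&\quad \beta+q_i-w_i+\sum_{j,l}(p_{jl})_i\,u_{jl}-\kappa x_{i0}w_i .
\end{aligned}
\label{eq:net}
\end{equation}
All rate constants are positive, and $q$ enters only through the inflows of the species $W_i$.

\begin{proposition}\label{prop:approx}
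There is a bound $K$, independent of $\varepsilon$ and of $q\in[-\mu,\mu]^m$, with the following property. If $\varepsilon\le1/K$, then at every non-negative steady state of~\eqref{eq:net} the vector $\zeta$ with components $\zeta_j=x_{j0}^2/T$ satisfies $\Vert\zeta-z^*\Vert\le K\varepsilon$.
\end{proposition}

\begin{proof}
All bounds $K$ in this proof are independent of $\varepsilon$. The first equation in~\eqref{eq:net} gives $u_{jl}\le u_{j0}+\varepsilon\ell\le u_{j0}+1$. As $x_{jl}\le1+u_{jl}$, it then gives
\[
|u_{jl}-u_{j0}|\le\varepsilon\ell(2+u_{j0}).
\]
Summing the equations of cycle $j$, we find
\[
\kappa x_{j0}w_j=\beta+\sigma_j,\qquad \sigma_j=\varepsilon\sum_{l\ge1}(1-x_{jl})-\varepsilon x_{j0},
\]
with $\sigma_j\le1$ and $|\sigma_j|\le\varepsilon\ell(2+u_{j0})$. Hence $x_{j0}w_j\le\varepsilon^2$, and so $0\le\min\{\zeta_j,w_j\}\le\varepsilon$.

The last equation in~\eqref{eq:net} becomes $w=q+\sum_{j,l}p_{jl}u_{jl}-\sigma$. With~\eqref{eq:sum} and $u_{j0}=T\zeta_j$, this gives $\Vert w-q-M\zeta\Vert\le K\varepsilon(1+\Vert\zeta\Vert)$. Consequently,
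\[
\Vert\min\{\zeta,M\zeta+q\}\Vert\le K\varepsilon(1+\Vert\zeta\Vert).
\]

We convert this residual into an error as in~\cite{ChenXiang}. The difference of two minima lies between the differences of their arguments, and $\min\{z^*,Mz^*+q\}=0$. Therefore
\[
\min\{\zeta,M\zeta+q\}=(I-G+GM)(\zeta-z^*)
\]
for a diagonal matrix $G$ with entries in $[0,1]$. The determinant of $I-G+GM$ is a convex combination of principal minors of $M$, so it is at least one. By Cramer's rule, $\Vert\zeta-z^*\Vert\le K\varepsilon(1+\Vert z^*\Vert+\Vert\zeta-z^*\Vert)$. For $K\varepsilon\le1/2$ the last term can be absorbed.
\end{proof}

\subsection{Stabilisation of the steady state.}\label{sec:stab}

The steady state of~\eqref{eq:net} need not be stable. We stabilise it with the symmetry~\eqref{eq:scale}. Fisher and Fuller~\cite{FisherFuller} showed that a matrix with non-zero leading principal minors can be stabilised by a diagonal scaling, and McFadden~\cite{McFadden} applied this idea to nonlinear price dynamics. We need a global version with scalings of polynomial bit length, and give a proof.

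\begin{lemma}\label{lem:ff}
Let $\phi$ be a $C^1$ vector field on a neighbourhood of a compact box $\mathcal B\subset\mathbb R^n$. Suppose that $\phi_i>0$ on the face where $x_i$ is least, and $\phi_i<0$ on the face where $x_i$ is greatest. Suppose that on $\mathcal B$ the entries of $\nabla\phi$ are at most $K_0\ge2$ in modulus, and the leading principal minors of $-\nabla\phi$ are at least $1/K_0$.

Then there is a rational $\nu=(nK_0)^{-O(n^2)}$, depending only on $n$ and $K_0$, with the following property. Every solution of $dx_i/dt=\nu^i\phi_i(x)$ that starts in $\mathcal B$ converges to the unique zero of $\phi$ in $\mathcal B$, and this zero is exponentially stable.
\end{lemma}

\begin{proof}
The box is forward invariant. We first show that, for given $x_{>i}=(x_{i+1},\dots,x_n)$, the equations $\phi_1=\dots=\phi_i=0$ have a unique solution $x_{\le i}=\chi^i(x_{>i})$ in the box. Assume this for $i-1$. The function
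\[
x_i\mapsto\phi_i(\chi^{i-1}(x_{\ge i}),x_{\ge i})
\]
is positive at the left end of its interval and negative at the right end. Its derivative is minus the quotient of the $i$th and $(i-1)$th leading principal minors of $-\nabla\phi$. So it has exactly one zero. By the implicit function theorem and Cramer's rule, $\chi^i$ is $C^1$ with derivative bounded by $(nK_0)^{O(n)}$.

Define the deviations $\Delta_i=x_i-\chi^i_i(x_{>i})$. Then
\[
\Vert x_{\le i}-\chi^i(x_{>i})\Vert\le\Vert x_{<i}-\chi^{i-1}(x_{\ge i})\Vert+(nK_0)^{O(n)}|\Delta_i|,
\]
so the left side is at most $(nK_0)^{O(n)}\sum_{j\le i}|\Delta_j|$. For $i=n$ this shows that $\sum_j|\Delta_j|$ controls the distance to the zero of $\phi$. The converse bound holds because the $\Delta_j$ are Lipschitz functions that vanish there.

Now replace $x_{<i}$ by $\chi^{i-1}(x_{\ge i})$ in $\phi_i(x)$, and apply the mean value theorem to the scalar function above. For an integer $H=(nK_0)^{O(n)}$ we obtain
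\[
|\phi_i(x)+c_i(x)\Delta_i|\le H\sum_{j<i}|\Delta_j|,\qquad H^{-1}\le c_i(x)\le H .
\]
Along a solution, $d\Delta_i/dt=\nu^i\phi_i-\sum_{j>i}(\partial_j\chi_i^i)\nu^j\phi_j$. After enlarging $H$ within the same order, the upper right derivative satisfies, for $\nu\le1$,
\[
\nu^{-i}D^+|\Delta_i|\le-H^{-1}|\Delta_i|+H\sum_{j<i}|\Delta_j|+\nu H\sum_{j=1}^n|\Delta_j| .
\]
Put $\delta=1/(8H^2)$, $\nu=\delta^{n+1}$ and $U=\sum_i\delta^i\nu^{-i}|\Delta_i|$. In the resulting bound for $D^+U$, the coefficient of $|\Delta_j|$ is at most
\[
-\delta^j/H+2H\delta^{j+1}+\nu H\le-\delta^j/(2H).
\]
Hence $D^+U\le-\nu^nU/(2H)$, which proves the claim.
\end{proof}

\begin{proposition}\label{prop:stab}
Let $\varepsilon$ be rational with polynomial bit length. A positive diagonal matrix $\Lambda$ can be computed in polynomial time such that, for every $q\in[-\mu,\mu]^m$, the network~\eqref{eq:net} with rate constants $k^\Lambda$ has a locally exponentially stable steady state that attracts every non-negative solution. Its components lie in $[1/K,K]$.
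\end{proposition}

\begin{proof}
Let $\phi=\Omega f(k,\cdot)$, as listed in~\eqref{eq:net}. We construct a box that absorbs all non-negative solutions of $dx/dt=\Lambda_0\phi(x)$, for every positive diagonal matrix $\Lambda_0$. Let
\[
s(x)=\max\left\{\max_{j,l}u_{jl},\;\max_i\frac{w_i}{m+1}\right\},\qquad s_0=(2\beta/\varepsilon)^2 .
\]
Suppose $s(x)=s\ge s_0$. Every species that attains the maximum has a negative component of $\phi$:
\begin{itemize}
\item for $X_{j,l}$ with $l\ge1$, it is at most $\varepsilon(1-\sqrt{s_0})$;
\item for $Z_j$, it is at most $\beta-\varepsilon\sqrt{s_0}=-\beta$;
\item for $W_i$, it is at most $2\beta-(m+1)s+ms\le2\beta-s_0$, by~\eqref{eq:sum}.
\end{itemize}
Thus every non-negative solution enters the box $\{x\ge0:s(x)\le s_0\}$ in finite time and stays there. On this box, the component of $\phi$ for a species with concentration $y$ is at least $\varepsilon-Ky$. Indeed, each inflow term is at least $\varepsilon$, and each loss term contains the factor $y$. So all solutions enter the box $\mathcal B$ on which $s(x)\le s_0$ and every concentration is at least $\varepsilon/(2K)$. This box satisfies the sign conditions of Lemma~\ref{lem:ff}, and it does not depend on $\Lambda_0$ or $q$.

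Write $-\nabla\phi=A_0+D_0$, where the diagonal matrix $D_0\ge\varepsilon I$ contains the outflow terms. By Proposition~\ref{prop:inj}, $\det(A_0+D')>0$ for every positive diagonal matrix $D'$. Letting entries of $D'$ tend to zero or infinity shows that all principal minors of $A_0$ are non-negative. Hence all principal minors of $-\nabla\phi$ are at least $\varepsilon^n$.

Lemma~\ref{lem:ff} therefore applies with $K_0=2^{\mathrm{poly}}$. Take $\Lambda=\diag(\nu,\dots,\nu^n)\,\Omega$ and use~\eqref{eq:scale}.
\end{proof}

\subsection{Proof of the equivalence.}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We give a cycle of reductions that passes through the restricted problems.

\emph{(P) reduces to the restricted problem (S).} Apply Lemma~\ref{lem:nonneg} and build the network. Choose $\varepsilon=2^{-\mathrm{poly}}$ such that the error in Proposition~\ref{prop:approx} is below $1/(4D^2)$, and use the rate constants $k^\Lambda$. By Propositions~\ref{prop:inj} and~\ref{prop:stab}, the assumptions and restriction (i) hold for a polynomially bounded $L$. If $x_s$ is the steady state, then $\Lambda x_s$ is a steady state of~\eqref{eq:net}. Increasing $L$ polynomially, we obtain each $z_j^*$ with error below $1/(2D^2)$. Since $z_j^*$ has denominator at most $D$, continued fractions recover it exactly.

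\emph{The restricted problem (S) reduces to the restricted problem (O).} To determine the steady state concentration $x_{s,i}$ of a species $X_i$, add a reporter $Q$ with the reactions
\[
\emptyset\xrightarrow{\;\theta\;}Q,\qquad X_i\xrightarrow{\;1\;}X_i+Q,\qquad Q\xrightarrow{\;1\;}\emptyset .
\]
The reporter obeys a stable linear equation and does not feed back. So injectivity and restriction (i) are preserved, and $x_{s,Q}=\theta+x_{s,i}$. Let $\Theta=[1,2^{L+1}]$ and $J=(x_Q-2^{L+1})^2$. Then $F(\theta)=(\theta-\theta^*)^2$ with $\theta^*=2^{L+1}-x_{s,i}\in\Theta$. Solving (O) with $2L+2$ in place of $L$ gives $x_{s,i}$ with error below $2^{-L}$.

\emph{(O) reduces to (S).} One call to (S) evaluates $F$ at a rational point to a prescribed number of digits. By Lemma~\ref{lem:cond} and the implicit function theorem, $F$ and its Lipschitz constant are bounded by $K$ on $\Theta$. The ellipsoid method approximately optimises linear functions over a centred convex body in polynomial time, given a weak membership oracle~\cite[Section~4.3]{GLS}. The evaluations of $F$ provide such an oracle for $\{(\theta,y):\theta\in\Theta,\ F(\theta)\le y\le K+1\}$. Minimising $y$ to sufficient accuracy and projecting $\theta$ onto $\Theta$ solves (O).

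\emph{(S) reduces to (P).} This is Proposition~\ref{prop:member}.
\end{proof}

The restricted instances of (O) satisfy all four assumptions of the convergence theorem in~\cite{FTH}. Suppose some discretisation of~\eqref{eq:flow}, with any rule for $\lambda$, solved them in polynomial time. Then (P) and simple stochastic games would be solvable in polynomial time. The same holds for every other method.

Conversely, upper bounds for (P) now apply to all injective networks. Problem (P) reduces to a total search problem in the class UEOPL, which is contained in PPAD and in PLS~\cite{FGMS}. By Proposition~\ref{prop:member}, so does (S). Furthermore, (P) is not NP-hard unless NP equals coNP~\cite{Megiddo}. The same follows for (S) and (O), for reductions whose queries satisfy the assumptions.

\subsection{Analysis of unrestricted rate constants.}

The hard instances prescribe most rate constants. If all of them are unknown and there is a single experiment, the approach of~\cite{FTH} has a global guarantee. The following observations are elementary. They rest on the flux parameterisation of Clarke~\cite{Clarke} and on the connectivity relation of metabolic control theory~\cite{Reder}.

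\begin{proposition}\label{prop:free}
Let $\theta=\log k$ comprise all rate constants, and let $\mathcal M=\{(\theta,\xi):N\exp(\theta+Y^T\xi)=0\}$.
\begin{itemize}
\item[(i)] Let $(a,b)$ be tangent to $\mathcal M$ at $(\theta,\xi)$, and let $h=a+Y^Tb$ satisfy $\Vert h\Vert_\infty\le1/2$. Then $(\theta-Y^Tb+\log(\mathbf 1+h),\,\xi+b)$ lies on $\mathcal M$, at distance at most $\Vert h\Vert^2$ from $(\theta+a,\xi+b)$.
\item[(ii)] Let $\operatorname{rank}N=n$, and let the network be injective with a positive steady state for every $\theta$. Let $J=\frac12\sum_{i\in\mathcal O}(\xi_i-\bar\xi_i)^2$ for any set $\mathcal O$ of observed species. Then every solution of~\eqref{eq:flow} that starts on the manifold converges to an exact fit, and $F(\theta(r))\le F(\theta(0))\exp(-2r/\Vert Y\Vert^2)$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) With $v=\exp(\theta+Y^T\xi)$, tangency means $N\diag(v)h=0$. The flux at the new point is $v+\diag(v)h$, which lies in $\ker N$. The distance bound follows from $|\log(1+s)-s|\le s^2$ for $|s|\le1/2$.

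(ii) The manifold is invariant, and on it $d\theta/dr=-\nabla F$. By~\eqref{eq:scale} and uniqueness, $\log x_s(\theta-Y^Tb)=\log x_s(\theta)+b$. Differentiation gives $Y\nabla F=-\nabla_\xi J$, and hence $\Vert\nabla F\Vert^2\ge2F/\Vert Y\Vert^2$. This yields the decay rate. It also gives $\Vert d\theta/dr\Vert\le-\Vert Y\Vert\,d\sqrt{2F}/dr$ while $F>0$. The trajectory thus has finite length and converges.
\end{proof}

Part (i) is a retraction in closed form for every mass action network. It is cheap because it is allowed to change $\theta$. The next two examples show what happens if the parameter path is prescribed, and if there is a second experiment.

\section{Example~1: Sequestration cascade}

In this section, we show without any complexity assumption that integrating the sensitivity equation along a straight parameter path can take exponentially many steps.

\subsection{Pathway model.}

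Let $m\ge2$, and let $M$ be the triangular matrix of Murty~\cite{Murty}, with ones on the diagonal and twos below it. For an input $u\in[0,2^m]$ put $q_i=2^{m-i}-u$. Sections~\ref{sec:hard} and~\ref{sec:stab}, with $\mu=2^m$, provide an injective bimolecular network of size polynomial in $m$. It is globally stable for each $u$. The input lowers the inflows of all species $W_i$ by the same amount.

\subsection{Dose response.}

Put $t_i=u-2\sum_{j<i}z_j^*$. Then~\eqref{eq:lcp} gives
\[
z_i^*=\max\{0,t_i-2^{m-i}\},\qquad t_{i+1}=\min\{t_i,2^{m-i+1}-t_i\}.
\]
By induction, $t_m$ is the distance from $u$ to the nearest multiple of four. So $z_m^*$ alternates between $0$ and $1$ at the even integers in $[0,2^m]$.

Choose $\varepsilon$ such that the error in Proposition~\ref{prop:approx} is at most $1/100$. The normalised steady state concentration $\sqrt{\zeta_m}$ of $Z_m$ then alternates between values at most $0.1$ and at least $0.9$. A continuous approximation with uniform error at most $1/4$ crosses the level $1/2$ at least $2^{m-1}$ times. If an ODE solver produces such an approximation from polynomials of degree at most $d$, it needs at least $2^{m-1}/(d+1)$ steps.

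\section{Example~2: Response to two doses}

We now show that Assumption~\ref{ass:convex} is essential, and that the tractability found in Proposition~\ref{prop:free} ends with the second experiment.

\subsection{Pathway model.}

Take a graph with edges $e=1,\dots,p$. For each vertex $i$, a species $A_i$ is produced at the rate $k_i+k_i'u$ and degraded linearly, where $u$ is the dose. For each edge $e=\{i,j\}$, the species $B_e$ and $C_e$ are both produced catalytically by $A_i$ and by $A_j$, and degraded linearly. Finally, there are the reactions
\[
O_{e-1}+B_e\to O_{e-1}+B_e+O_e,\qquad O_e+C_e\to C_e,
\]
with $O_0$ omitted. The Jacobian is triangular with negative diagonal, so the network is injective. Each species obeys a scalar linear equation whose coefficients converge to positive limits. Hence the steady state attracts all positive solutions, for all rate constants. In steady state, $[O_p]$ is a constant multiple of $\prod_e[B_e]/[C_e]$.

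\subsection{Parameter estimation problem.}

All rate constants are unknown. Only $O_p$ is measured, with the values $1$ for $u=1$ and $3\cdot2^{c-2}$ for $u=2$, where $c\ge1$ is an integer. The value for $u=1$ can always be matched by the degradation constant of $O_p$. So only the fold change between the two doses matters.

The fold change of $A_i$ is $2^{s_i}$, with an arbitrary $s_i\in(0,1)$. The fold changes of $B_e$ and $C_e$ are convex combinations of $2^{s_i}$ and $2^{s_j}$ with arbitrary, independent positive weights. The attainable fold changes of $O_p$ therefore form an interval that contains $1$. The binary logarithm of its supremum is
\[
\max_{0\le s\le1}\sum_{\{i,j\}\text{ edge}}|s_i-s_j| .
\]
By convexity, this maximum is attained at a vertex of the cube. It is thus the size of a maximum cut of the graph.

The two data points can be fitted exactly if the graph has a cut with at least $c$ edges. Otherwise the fold change is missed by a factor of at least $3/2$. Since the maximum cut problem is NP-complete~\cite{GareyJohnson}, the estimation problem is NP-hard.

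\section{Discussion and Outlook}

Steady state constraints are usually handled by methods that rely on uniqueness or stability of the steady state. Theorem~\ref{thm:main} separates the roles of these two properties. Injectivity places the constraint, and convex estimation under it, at the level of the P-matrix linear complementarity problem. Global stability brings no further gain in the worst case. In particular, a polynomial-time method for stable bimolecular injective networks would give one for all injective networks, including those with unstable steady states.

The theorem is an equivalence and does not decide whether such a method exists. The hard instances are very stiff: their rate constants span a number of orders of magnitude that grows polynomially with the size of the network. The result therefore does not conflict with the good performance of simulation on moderately stiff models. Furthermore, the hard networks are injective for all rate constants, but we have shown stability only for the constructed ones.

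It remains open whether the problem becomes easier for networks that are stable for all rate constants, or for those that pass a graphical injectivity test. Another question is whether Proposition~\ref{prop:member} extends to Michaelis--Menten and Hill kinetics. Finally, that proposition makes pivoting and interior point methods for~\eqref{eq:lcp} available as steady state solvers that need neither an initial guess nor stability. We have not tested their practical performance.

\end{document}
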